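# Polyhedral Separability of Gaussian Samples: Asymptotic Capacity and Separation through a Single LP

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many hyperplanes a convex polyhedron needs in order to separate one part of a Gaussian sample from the other. Take $N$ independent Gaussian points in $\mathbb R^n$, with $N/n\to\infty$ and $\ln N\le n^{1/200}$. With high probability, every dichotomy of the sample is separable by
$$(2+o(1))\,\frac{N}{n\log_2\ln (N/n)}$$
hyperplanes, and almost every dichotomy requires this many. We also obtain the asymptotic count for any fixed class proportions and for partial separation. Under the same assumptions, $O(N/n)$ random starting hyperplanes and a single linear program suffice to separate every dichotomy exactly. This program is the Astorino–Gaudioso descent subproblem, with all points retained and the box constraints removed.

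**Key Words.** Classification, polyhedral separability, storage capacity, linear programming, Gaussian polytopes.

## 1. Introduction

Two finite sets $\mathscr A,\mathscr B\subset\mathbb R^n$, with $m$ and $k$ points, are $h$-polyhedrally separable if an intersection of $h$ half-spaces contains $\mathscr A$ and misses $\mathscr B$ (Ref. 1). Astorino and Gaudioso (Ref. 2) showed that this happens exactly when the error function
$$
z=\frac1m\sum_{a\in\mathscr A}\max_{j\le h}\,[a^Tv^{(j)}-\gamma_j+1]_+ +\frac1k\sum_{b\in\mathscr B}\min_{j\le h}\,[-b^Tv^{(j)}+\gamma_j+1]_+ \tag{1}
$$
can be brought to zero. They proposed minimizing it by a sequence of linear programs.

Their method takes $h$ as an input and may stop at a local minimum. Two questions therefore remain: how large must $h$ be, and when does linear programming actually find a separation? Ref. 2 gives only the bound $h\le k$, valid whenever a separation exists. For arbitrary data, the least $h$ is hard even to approximate (Ref. 3).

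For $h=1$, Cover's theorem (Ref. 4) describes the typical situation: about $2n$ randomly labelled points in general position can be separated. For polyhedra, general position does not determine the answer. Counting shows that at most $O(nh\log h)$ points can be shattered (Ref. 5), and specially constructed sets attain this order (Ref. 6). We consider Gaussian points, the classical model of discriminant analysis.

Write $\alpha=N/n$. The best bounds we know of for a typical dichotomy of $N$ Gaussian points are
$$c\,\alpha/\ln\alpha\;\le\; h\;\le\; C\alpha\ln\alpha .$$
The lower bound is the counting bound. The upper bound follows from the neighborliness of Gaussian polytopes: any $cn/\ln\alpha$ points can be cut off by one hyperplane. For groups of points chosen in advance, this order is sharp (Refs. 7–8).

Baum (Ref. 9) separates any dichotomy with $O(\alpha)$ hyperplanes, but his decision region is not convex. For the related parity and committee machines, capacities have been predicted by the nonrigorous replica method (Refs. 10–11).

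We close the gap when $\alpha\to\infty$ and $\ln N\le n^{1/200}$. If the two classes have fixed positive proportions and the labels are random, the least number of hyperplanes is
$$(2+o(1))\,\frac{\ln\binom{m+k}{k}}{n\ln\ln\alpha}.$$
Moreover, no labelling with the same proportions needs asymptotically more, even if it is chosen after seeing the points. In Cover's terms, a polyhedron with $h$ facets stores $(\tfrac12+o(1))\,nh\log_2\ln h$ Gaussian points.

On the algorithmic side, we start from $O(\alpha)$ random hyperplanes and form the first subproblem of Ref. 2, with all points and without box constraints. Its optimal value is zero for every labelling. Thus, for almost all labellings, one LP comes within a factor $O(\ln\ln\alpha)$ of the optimal number of hyperplanes.

Several ideas in the proofs have earlier sources. The lower bound adapts the classical integral for the facets of a Gaussian polytope (Ref. 12). The greedy covering in the upper bound follows Bollobás's treatment of the chromatic number (Ref. 13). Boosting an exponentially small probability by concentration is due to Frieze (Ref. 14), and comparison with a planted model is used in Ref. 15. The final correction of a hyperplane uses a lemma of Candès and Tao (Ref. 16). The main new step is to plant so many cuts at once that one of them survives the perturbation introduced by concentration.

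Section 2 fixes the model and collects tools. Section 3 proves the lower bound, and Section 4 the matching upper bound. Section 5 treats the linear program.

We write $y_+=\max\{y,0\}$ and $\|\cdot\|$ for the Euclidean norm. The standard normal density and distribution function are $\varphi$ and $\Phi$, and $\bar\Phi=1-\Phi$. The letters $c,C$ denote positive absolute constants.

## 2. *h*-Polyhedral Separability of Gaussian Samples

Let $\mathscr X=\{x_1,\dots,x_N\}$ consist of independent standard Gaussian vectors in $\mathbb R^n$. Separability is affinely invariant, so this covers every nondegenerate Gaussian law. Put
$$\alpha=N/n,\qquad \ell=\ln\alpha,\qquad D=\tfrac n2\ln\ell,\qquad \Psi(m,k)=\ln\binom{m+k}{k}.$$
All results are under the assumption
$$\alpha\to\infty,\qquad n\ge(\ln N)^{200}. \tag{2}$$
Asymptotic notation refers to $\alpha\to\infty$, uniformly in $n$, and may depend on the fixed parameters $\epsilon$ and $K$. "With high probability" (w.h.p.) means with probability $1-o(1/N)$. In particular, the results apply when $\alpha$ is a large constant and $n\to\infty$. The proofs use only $n\ge(\ln N)^{170}$, so we may enlarge $N$ by a constant factor when needed.

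**Definition 2.1.** A *cut* is the intersection of $\mathscr X$ with an open half-space. For disjoint $\mathscr A,\mathscr B\subseteq\mathscr X$, let $h_q(\mathscr A,\mathscr B)$ be the least number of cuts that avoid $\mathscr A$ and cover all but at most $q$ points of $\mathscr B$.

Thus, $h_0(\mathscr A,\mathscr B)$ is the least $h$ for which (1) has minimum zero.

We use standard Chernoff, net, and Gaussian norm bounds (Ref. 17), together with the following facts. Here, $Q$ is a standard Gaussian measure.

(F1) For all real $y$, we have $y\le\varphi(y)/\bar\Phi(y)\le y_++1$.

(F2) If $F$ is 1-Lipschitz, then $Q(F\le \mathbb EF-u)\le e^{-u^2/2}$. For a Borel set $G$, we have $Q(\operatorname{dist}(\cdot,G)\ge u)\le e^{-u^2/4}/Q(G)$ (Ref. 18).

(F3) For centered jointly Gaussian variables with unit variances, $P(g_j\le u_j\ \forall j)$ is nondecreasing in the correlations (Slepian, Ref. 19).

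(F4) Let $y_1,\dots,y_N,g'$ be standard Gaussian in $\mathbb R^d$ and $g$ standard Gaussian in $\mathbb R^N$, all independent. For a compact set $\Lambda$ of unit vectors and a continuous function $f$, Gordon's inequality (Ref. 20) gives
$$\mathbb E\min_{\mu\in\Lambda}\Big[\Big\|\sum_i\mu_iy_i\Big\|+f(\mu)\Big]\ge \mathbb E\|g'\|+\mathbb E\min_{\mu\in\Lambda}\,[\mu^Tg+f(\mu)].$$

**Proposition 2.1.** There is $c>0$ such that, with $r_0=\lfloor cn/\ell\rfloor$, the following holds w.h.p. For every $T\subset\mathscr X$ with $|T|\le r_0$ and every $\beta\in\mathbb R^T$, there is $y\in\mathbb R^n$ such that
$$y^Tx=\beta_x\quad(x\in T),\qquad |y^Tx|\le \frac{\|\beta\|}{3\sqrt{r_0}}\quad(x\in\mathscr X\setminus T).$$
In particular, every such $T$ is a cut.

**Proof.** For small $c$, the matrix with columns $x_i/\sqrt n$ has restricted isometry constant of order $3r_0$ at most $1/5$, with probability $1-e^{-\Omega(n)}$ (Ref. 21). The first assertion is then Lemma 2.2 of Ref. 16, whose constant is at most $(1/5)/(1-2/5)=1/3$. For the second assertion, take $\beta_x=1$. □

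From now on, $\tau=\ell^{-80}$ and $\delta=\ell^{-12}$.

**Proposition 2.2.** Let $I$ and $J$ be disjoint. Let $g_j$, $j\in I\cup J$, be centered and jointly Gaussian, with unit variances and with correlations at most $2\tau$ in absolute value. Suppose that
$$0\le u_j\le4\sqrt\ell,\qquad |I|\le2\ell^{14},\qquad \sum_{j\in J}\bar\Phi(u_j)\le\ell^{11}.$$
Then
$$P(g_j>u_j\ \forall j\in I,\ \ g_j\le u_j\ \forall j\in J)=(1+O(\delta))\prod_{j\in I}\bar\Phi(u_j)\prod_{j\in J}\Phi(u_j).$$

**Proof.** Put $\sigma=2\tau$ and $R=\ell^8$. Let $\xi,\xi_j$ be new independent standard normal variables. For arbitrary real thresholds $u_j$, we have
$$
\prod_j\Phi\Big(\frac{u_j-R\sqrt\sigma}{\sqrt{1+\sigma}}\Big)-\bar\Phi(R)\le P(g_j\le u_j\ \forall j)\le\prod_j\Phi\Big(\frac{u_j+R\sqrt\sigma}{\sqrt{1-\sigma}}\Big)+\bar\Phi(R).
$$
For the right inequality, compare the $g_j$ with $\sqrt{1-\sigma}\,\xi_j+\sqrt\sigma\,\xi$ by (F3). For the left one, apply (F3) to the nonnegatively correlated variables $(g_j+\sqrt\sigma\,\xi)/\sqrt{1+\sigma}$. In both cases, discard the event $\xi<-R$.

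Apply these bounds after changing the signs of $g_j$ and $u_j$ for $j\in I$. Each threshold moves by $O(\ell^{-32})$. By (F1), each $\bar\Phi(u_j)$ changes by a factor $1+O(\ell^{-31})$, so the logarithm of the product changes by $O(\ell^{-17})$. Finally, the product is at least $e^{-O(\ell^{15})}$, whereas $\bar\Phi(R)\le e^{-\ell^{16}/2}$. □

## 3. Lower Bound

We first show that a Gaussian sample has few small cuts.

**Proposition 3.1.** For $n\le r\le n\ell$, the expected number of cuts with at most $r$ points is at most $(C\sqrt\ell\,r/n)^n$.

**Proof.** Almost surely, $\mathscr X$ is in general position. For a cut $S$, consider the cone of pairs $(v,\gamma)$ such that $v^Tx\ge\gamma$ on $S$ and $v^Tx\le\gamma$ on $\mathscr X\setminus S$. It is pointed and nonzero, and an extreme ray gives a hyperplane through $n$ sample points. Hence, $S$ consists of the points strictly on one side of this hyperplane and a subset of those $n$ points.

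The expected number of cuts is therefore at most $2^n\sum_{j\le r}e_j$. Here, $e_j$ is the expected number of oriented hyperplanes through $n$ sample points with exactly $j$ points on the positive side.

The normal of the hyperplane through $x_1,\dots,x_n$ depends only on their differences, which are independent of their barycenter. Its signed distance from the origin is thus $N(0,1/n)$, and
$$e_j=2\binom Nn\binom{N-n}{j}\int\bar\Phi(y)^j\,\Phi(y)^{N-n-j}\sqrt n\,e^{-(n-1)y^2/2}\varphi(y)\,dy .$$
The range $y>2\sqrt\ell$ contributes at most $2(e\alpha)^ne^{-2n\ell}\le1$ to $\sum_je_j$.

For $y\le2\sqrt\ell$, (F1) gives $e^{-y^2/2}\le C\sqrt\ell\,\bar\Phi(y)$. Substituting $u=\bar\Phi(y)$ yields a beta integral, and this range contributes to $e_j$ at most
$$2\sqrt n\,(C\sqrt\ell)^{n-1}\frac{(j+n-1)!}{n!\,j!}\le 2\sqrt n\,(C\sqrt\ell)^{n-1}\Big(\frac{2er}{n}\Big)^n.$$
Summing over $j\le r$ proves the claim. □

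**Theorem 3.1.** Assume (2) and fix $\epsilon\in(0,1/2)$. Let $m+k=N$ with $m\ge\epsilon N$. Choose $\mathscr A$ uniformly among the $m$-point subsets of $\mathscr X$, and let $\mathscr B=\mathscr X\setminus\mathscr A$. Then, w.h.p.,
$$h_q(\mathscr A,\mathscr B)\ge\frac{\Psi(m,k)-\Psi(m,q)-\epsilon N}{D},\qquad \forall q=0,\dots,k.$$

**Proof.** Let $r=\lceil2D/\epsilon\rceil$. By Proposition 3.1 and Markov's inequality, w.h.p. there are at most $M=e^{(1+o(1))D}$ cuts with at most $r$ points. Fix such a sample.

A given $r$-point set lies in $\mathscr B$ with probability at most $(1-\epsilon)^r\le e^{-2D}$. Hence, w.h.p. $\mathscr B$ contains no cut with $r$ points. It then contains no larger cut either, since a larger cut shrinks to one with $r$ points when its hyperplane is perturbed and translated.

Write $\Delta=\Psi(m,k)-\Psi(m,q)$, so that $\Delta\le N$. On the above event, $h_q\le h$ implies that $\mathscr B$ contains one of at most $M^h$ prescribed unions of cuts, each with at least $k-q$ points. Each union lies in $\mathscr B$ with probability at most
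$$\binom{m+q}{m}\Big/\binom{m+k}{m}=e^{-\Delta}.$$
For $0\le h\le(\Delta-\epsilon N)/D$, we have $M^he^{-\Delta}\le e^{-\epsilon N/2}$. A union bound over $q$ completes the proof. □

## 4. Upper Bound for All Dichotomies

We show that, whatever $\mathscr A$ and $\mathscr B$ are, as long as neither is too small, one cut reduces $\Psi(m,k)$ by nearly $D$.

Fix $\epsilon\in(0,1/8)$. Call the sizes $m,k$ *admissible* if
$$m\ge\epsilon N,\qquad k\ge N/\ell^2,\qquad m+k\le N.$$
For admissible sizes, define
$$\kappa=\frac mk,\qquad \lambda=\ln(1+\kappa),\qquad s=\frac{(1-2\epsilon)D}{\lambda},\qquad p=\frac{s}{m+k},$$
$$H=\lceil\ell^{10}\alpha\rceil,\qquad \eta=1/\ell,$$
and define $t$ by $\bar\Phi(t)=p$. Since $1+\epsilon\le1+\kappa\le\ell^2$, we have, uniformly in $m$ and $k$,
$$
n/8\le s=O(n\ln\ell),\qquad \frac1{8\alpha}\le p=O\Big(\frac{\ln\ell}{\alpha}\Big),\qquad t^2=(2+o(1))\ell,\qquad Hp\le\ell^{11}.
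$$
For a unit vector $w$, let $\mathscr C(w)=\{x: w^Tx>t\}$. We call this half-space the *cap* of $w$.

### 4.1. Spread Directions

**Definition 4.1.** A family $W=(w_1,\dots,w_H)$ of unit vectors is *spread* if:

(S1) $|w_i^Tw_j|\le\tau$ for $i\ne j$;

(S2) $\sum_{j\in J}(w_j^Ty)^2\le\ell^4\|y\|^2$ for all $y$ and all $J$ with $|J|\le n\ell^2$;

(S3) each $x$ with $\|x\|\le(1+\eta)\sqrt n$ lies in at most $n\ell^2$ of the caps $\mathscr C(w_j)$.

**Proposition 4.1.** A family of $H$ independent uniform unit vectors is spread with probability at least $1/2$.

**Proof.** Condition (S1) fails with probability at most $2H^2e^{-n\tau^2/2}=o(1)$.

Write $w_j=g_j/\|g_j\|$ with $g_j$ standard Gaussian. With probability $1-o(1)$, all $\|g_j\|^2\ge n/2$. For a fixed $J$, the matrix $(g_j)_{j\in J}$ has operator norm at most $\sqrt n+\sqrt{|J|}+3\sqrt{n\ell^3}$, except with probability $e^{-9n\ell^3/2}$. There are at most $e^{2n\ell^3}$ sets $J$, and (S2) follows.

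For (S3), take a net of the ball with mesh $\sqrt n/\ell^3$ and at most $(5\ell^3)^n$ points. For a net point $\tilde x$,
$$P(w_j^T\tilde x>t-\eta)\le e^{-cn\eta^2}+\bar\Phi\Big((t-\eta)\frac{1-\eta}{1+\eta}\Big)=O(p).$$
More than $n\ell$ indices satisfy $w_j^T\tilde x>t-\eta$ with probability at most $2^{-n\ell}$. With probability $1-o(1)$, this happens at no net point.

If $\|x-\tilde x\|\le\sqrt n/\ell^3$, then (S2) allows at most $n$ indices with $w_j^T(x-\tilde x)>\eta$. Hence, $x$ lies in at most $n\ell+n$ caps. □

### 4.2. Planting Many Cuts

Let $Y=(a_1,\dots,a_m,b_1,\dots,b_k)$ denote a configuration of points in $\mathbb R^n$, and let $Q$ be the standard Gaussian measure on configurations.

**Definition 4.2.** The pair $(Y,W)$ is *good* if $W$ is spread and:

(G1) no $a_i$ lies in any cap $\mathscr C(w_j)$;

(G2) each cap $\mathscr C(w_j)$ contains at most $(1+\epsilon)s$ of the $b_i$, and at least $(1-\epsilon)s$ of them satisfy $w_j^Tb_i>t+\eta$;

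(G3) $\|b_i\|\le(1+\eta)\sqrt n$ for all $i$.

Let $G$ be the set of configurations $Y$ for which the families $W$ making $(Y,W)$ good have positive measure.

**Proposition 4.2.** For all admissible sizes, $Q(G)\ge e^{-N}$.

**Proof.** For a spread family $W$, define a law $P_W$ on configurations, with independent points, as follows.

Each $a_i$ is Gaussian, conditioned to avoid all $H$ caps.

For each $b_i$, first draw $J\subseteq\{1,\dots,H\}$ by including each index independently with probability $p_1=\kappa p/(1+\kappa p)$, conditioned on $|J|\le\ell^{14}$. Then, $b_i$ is Gaussian, conditioned to lie in all the caps indexed by $J$. Since $Hp_1\le\ell^{13}$, the conditioning on $|J|$ removes probability at most $2^{-\ell^{14}}$.

*Step 1. The pair $(Y,W)$ is good with $P_W$-probability at least $3/4$.*

Condition (G1) holds by construction. Let $t'\in\{t,t+\eta\}$. By Proposition 2.2, given $J$, the probability that $w_j^Tb_i>t'$ is $(1+O(\delta))\bar\Phi(t')/p$ if $j\in J$, and $(1+O(\delta))\bar\Phi(t')$ otherwise.

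By (F1), $\bar\Phi(t')=(1+o(1))p$. The unconditional probability is therefore
$$(1+o(1))(1+\kappa)p=(1+o(1))\,s/k.$$
Since $s\ge n/8$, Chernoff's bound and a union bound over $j$ give (G2) with probability $1-o(1)$.

The Gaussian density of $b_i$ is modified by a factor at most $2p^{-\ell^{14}}\le e^{2\ell^{15}}$. So (G3) fails with probability at most $Ne^{2\ell^{15}-n\eta^2/2}=o(1)$.

*Step 2. A bound on the density of $P_W$.*

Let $\nu(x)$ be the number of caps containing $x$. By Proposition 2.2, the density of $a_i$ relative to Gaussian measure is
$$(1+O(\delta))(1-p)^{-H}\,\mathbf 1[\nu(x)=0].$$
The relative density of $b_i$ is at most $1+O(\delta)$ times
$$\sum_J p_1^{|J|}(1-p_1)^{H-|J|}\,p^{-|J|}\,\mathbf 1\big[x\in\mathscr C(w_j)\ \forall j\in J\big]=(1+\kappa p)^{-H}(1+\kappa)^{\nu(x)}.$$
Since $k\kappa=m$, the first-order terms of the normalizing factors cancel:
$$H\ln\big[(1-p)^{-m}(1+\kappa p)^{-k}\big]\le H\Big(\frac{s^2}m+\frac{s^2}k\Big)=o(N).$$

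For a unit vector $w$, let $n_B(w)$ be the number of $b_i$ in $\mathscr C(w)$. Put $\omega(w,Y)=e^{\lambda n_B(w)}$ if $\mathscr C(w)$ contains no $a_i$ and $n_B(w)\le(1+\epsilon)s$. Otherwise, put $\omega(w,Y)=0$. We have shown that, on good pairs,
$$\frac{dP_W}{dQ}(Y)\le e^{o(N)}\prod_{j=1}^H\omega(w_j,Y). \tag{3}$$
Note also that $\omega\le e^{(1+\epsilon)\lambda s}\le e^{(1-\epsilon)D}$.

*Step 3. Let $Z(Y)=\int\omega(w,Y)\,dw$, where $dw$ is the uniform probability measure on the sphere. Then $\mathbb E_{P_W}Z\le e^{O(\delta s)}$.*

Put $\theta=\ell^{-1/2+\epsilon/4}$, so that $\theta^n=e^{-(1-\epsilon/2)D}$. The vectors $w$ within distance $\theta$ of some $w_j$ have measure at most $H\theta^{n-1}$. Their contribution to $Z$ is at most $H\theta^{-1}e^{-\epsilon D/2}\le1$.

Now, fix $w$ at distance more than $\theta$ from every $w_j$, and let
$$L=\{j:|w^Tw_j|>\tau\}.$$
By (S2), $|L|\le\ell^{164}$.

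Let $x$ be standard Gaussian. Let $E$ be either the event that $x$ avoids all caps indexed outside $L$, or the event that $x$ lies in at most $\ell^{14}$ prescribed caps indexed outside $L$. With $\rho=\exp(-\ell^{\epsilon/2}/8)$, we claim that
$$P(x\in\mathscr C(w),\,E)=(1+O(\delta))\,p\,P(E), \tag{4}$$
$$P(x\in\mathscr C(w)\cap\mathscr C(w_j),\,E)\le3\rho\,p\,P(E),\qquad\forall j\in L. \tag{5}$$

Equation (4) follows from Proposition 2.2. For (5), the variable $(w+w_j)^Tx/2$ has variance at most $1-\theta^2/4$. Take an independent standard normal $\xi$, and choose $\zeta\ge0$ so that
$$g^*=\frac{(w+w_j)^Tx}{2\sqrt{1-\theta^2/4}}+\zeta\xi$$
has variance one. Its correlation with $w_i^Tx$, for $i\notin L$, is at most $2\tau$ in absolute value.

If $x$ lies in both caps and $\xi\ge0$, then $g^*>t^*:=t(1+\theta^2/8)$. So the left side of (5) is at most $2P(g^*>t^*,E)$. By (F1), $\bar\Phi(t^*)\le pe^{-t^2\theta^2/8}\le\rho p$, and Proposition 2.2 gives (5).

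Let $p_A$ and $p_B$ be the $P_W$-probabilities that $a_i$ and $b_i$, respectively, lie in $\mathscr C(w)$.

For $p_A$, take the avoidance event as $E$. Subtract (5), for all $j\in L$, from (4). The probability of avoiding all $H$ caps is at most $P(E)$, so
$$p_A\ge(1-O(\delta)-3\rho|L|)\,p=(1-O(\delta))\,p.$$

For $p_B$, condition on $J$ and distinguish three cases.

(a) If $J\cap L=\emptyset$, the conditional probability is $(1+O(\delta))p$ by (4).

(b) If $|J\cap L|=1$, it is at most $4\rho$ by (5) and Proposition 2.2. This case has probability at most $2|L|p_1$.

(c) The case $|J\cap L|\ge2$ has probability at most $2|L|^2p_1^2$.

Since $p_1\le\ell^2p$, and both $\rho$ and $p$ are smaller than every fixed power of $1/\ell$, we get
$$p_B\le(1+O(\delta)+8\ell^{166}\rho+2\ell^{332}p)\,p=(1+O(\delta))\,p.$$
By independence of the points,
$$\mathbb E_{P_W}\,\omega(w,Y)\le(1-p_A)^m(1+\kappa p_B)^k\le e^{m(p_B-p_A)}\le e^{O(\delta s)}.$$
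As $\delta s\ge1$, Step 3 follows.

*Step 4. Conclusion.*

By Step 3 and Markov's inequality, there is $Z_0=e^{O(\delta s)}$, independent of $W$, such that $P_W(Z\le Z_0)\ge3/4$. Integrate over spread $W$, using Proposition 4.1, Step 1, and (3):
$$
\begin{aligned}
\frac14&\le\int P_W\big((Y,W)\text{ good},\ Z(Y)\le Z_0\big)\,dW\\
&\le e^{o(N)}\int_{G\cap\{Z\le Z_0\}}Z(Y)^H\,dQ(Y)\le e^{o(N)}Z_0^H\,Q(G).
\end{aligned}
$$
Finally, $H\ln Z_0=O(N\ell^{-2}\ln\ell)=o(N)$. Thus, $Q(G)\ge e^{-o(N)}$. □

### 4.3. Finding a Large Cut

**Proposition 4.3.** W.h.p., for all disjoint $\mathscr A,\mathscr B\subseteq\mathscr X$ of admissible sizes, some cut avoids $\mathscr A$ and contains at least
$$\frac{(1-4\epsilon)D}{\ln((m+k)/k)}$$
points of $\mathscr B$.

**Proof.** For a fixed choice of indices, the points of $\mathscr A$ and $\mathscr B$ form a configuration with law $Q$. By Proposition 4.2 and (F2), its distance from $G$ is less than $4\sqrt N$, except with probability $e^{-3N}$. There are at most $3^N$ choices of indices, so w.h.p. this holds for all of them.

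We may also assume that Proposition 2.1 holds and that all $\|x_i\|\le(1+\eta)\sqrt n$. The rest of the argument is deterministic.

Given $\mathscr A$ and $\mathscr B$, there are points $x'$, one for each $x\in\mathscr A\cup\mathscr B$, that form a good pair with some $W$ and satisfy
$$\sum_x\|x-x'\|^2\le16N.$$
For $a\in\mathscr A$, let $J(a)$ index the caps containing $a$. For $b\in\mathscr B$, let $J(b)$ index the caps containing $b'$. By (S3) and (G3), each of these sets has at most $n\ell^2$ elements. By (S2),
$$\sum_x\sum_{j\in J(x)}\big(w_j^T(x-x')\big)^2\le16\ell^4N.$$
Since $H\ge\ell^{10}\alpha$, some $w=w_j$ satisfies
$$\sum_{x:\ j\in J(x)}\big(w^T(x-x')\big)^2\le16n\ell^{-6}. \tag{6}$$

Let $T=\{a\in\mathscr A:w^Ta>t+\eta/4\}$, and put $\beta_a=t-w^Ta$ for $a\in T$. By (G1),
$$w^T(a-a')\ge|\beta_a|>\eta/4,\qquad\forall a\in T.$$
Thus, (6) gives
$$|T|\le256n\ell^{-4}\le r_0,\qquad\|\beta\|^2\le16n\ell^{-6}.$$
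Likewise, by (G2) and (6), at least $(1-\epsilon)s-256n\ell^{-4}\ge(1-2\epsilon)s$ points of $\mathscr B$ satisfy $w^Tb>t+3\eta/4$.

Proposition 2.1 provides $y$ with $(w+y)^Ta=t$ on $T$ and with
$$|y^Tx|=O(\ell^{-5/2})<\eta/4,\qquad\forall x\in\mathscr X\setminus T.$$
The half-space $(w+y)^Tx>t+\eta/2$ avoids $\mathscr A$ and contains those points of $\mathscr B$. Their number is at least $(1-2\epsilon)^2D/\lambda\ge(1-4\epsilon)D/\lambda$. □

### 4.4. Successive Cuts

**Theorem 4.1.** Assume (2) and fix $\epsilon>0$. W.h.p., simultaneously for all disjoint $\mathscr A,\mathscr B\subseteq\mathscr X$, with $m$ and $k$ points, and all $q=0,\dots,k$,
$$h_q(\mathscr A,\mathscr B)\le\frac{\Psi(m,k)-\Psi(m,q)+\epsilon N}{D}.$$

**Proof.** It suffices to prove the bound for $\epsilon<1/8$ with the error term $C\epsilon\ln(1/\epsilon)N$.

Add $m_0=\lceil2\epsilon N\rceil$ independent Gaussian points to the sample, and always put them into $\mathscr A$. Write $m'=m+m_0$, and let $N',\ell',D'$ refer to the enlarged sample. Then $m'\ge\epsilon N'$ and $D'\ge D$. Apply Propositions 2.1 and 4.3 to this sample.

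As long as the number $k'$ of uncovered points of $\mathscr B$ exceeds $\max\{q,N'/\ell'^2\}$, apply Proposition 4.3 to these points. If the cut covers $s'$ of them, then
$$
\Psi(m',k')-\Psi(m',k'-s')=\sum_{i=k'-s'+1}^{k'}\ln\frac{m'+i}{i}\ge s'\ln\frac{m'+k'}{k'}\ge(1-4\epsilon)D.
$$
The number of such steps is therefore at most
$$1+\frac{\Psi(m',k)-\Psi(m',q)}{(1-4\epsilon)D}.$$
If more than $q$ points remain, there are at most $N'/\ell'^2$ of them. By Proposition 2.1, they are covered by $O(\alpha/\ell)=o(N/D)$ further cuts.

To finish, use $\Psi(m,k)\le N$, $\Psi(m',q)\ge\Psi(m,q)$, and
$$\Psi(m',k)-\Psi(m,k)\le\Psi(m_0,k)\le m_0\ln(eN'/m_0)\le C\epsilon\ln(1/\epsilon)N.\qquad\square$$

**Corollary 4.1.** Assume (2), fix $\epsilon>0$, and let
$$h^*=\frac{2N}{n\log_2\ln(N/n)}.$$

(i) W.h.p., every dichotomy of $\mathscr X$ satisfies $h_0\le(1+\epsilon)h^*$.

(ii) A uniformly random dichotomy satisfies $h_0\ge(1-\epsilon)h^*$ w.h.p.

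**Proof.** We have $h^*=N\ln2/D$ and $\Psi(m,0)=0$. Every dichotomy satisfies $\Psi(m,k)\le N\ln2$, and a random one satisfies $\Psi(m,k)=(1-o(1))N\ln2$ w.h.p. Apply Theorems 4.1 and 3.1. □

Since $\ln h^*\sim\ln\alpha$, the threshold can also be written as $N\sim\frac12nh\log_2\ln h$.

## 5. Algorithm

The cuts of Section 4 are not constructed efficiently. We now show that one linear program suffices if $h$ is larger than $h^*$ by a factor of order $\ln\ln\alpha$.

**Algorithm 5.1.** The input consists of nonempty sets $\mathscr A,\mathscr B$ and a number $h$.

Step 1. Draw independent uniform unit vectors $u_1,\dots,u_h$.

Step 2. Assign each $b\in\mathscr B$ to the index $j(b)$ maximizing $u_j^Tb$.

Step 3. Solve the linear program
$$\min_{v,\gamma}\ \frac1m\sum_{a\in\mathscr A}\max_{j\le h}\,[a^Tv^{(j)}-\gamma_j+1]_+ +\frac1k\sum_{b\in\mathscr B}[-b^Tv^{(j(b))}+\gamma_{j(b)}+1]_+ . \tag{7}$$

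At the starting solution $(v^{(j)},\gamma_j)=(u_j,0)$, the index $j(b)$ is almost surely the unique active hyperplane of $b$ in the sense of Ref. 2. Thus, (7) is subproblem (14) of that paper, with all points retained and the box constraints dropped. Its objective majorizes (1).

Define
$$\psi(d)=1+d^2\quad(d<0),\qquad \psi(d)=e^{-d^2/2}\quad(d\ge0).$$
For a standard normal $g$, we have $\mathbb E(g-d)_+^2\le\psi(d)$ and $e^{-(1+d^2)}\le\psi(d)$.

**Proposition 5.1.** Let $y_1,\dots,y_N$ be independent standard Gaussian vectors in $\mathbb R^{n-1}$. Let $d_1,\dots,d_N$ be real numbers with $\sum_i\psi(d_i)\le n/100$. With probability at least $1-e^{-n/4}$, the following holds. For every index set $S$ with
$$\sum_{i\in S}(1+d_i^2)\le n/100,$$
there is $v$ such that $v^Ty_i>d_i$ for $i\in S$ and $v^Ty_i<d_i$ for $i\notin S$.

**Proof.** Fix $S$. Let $\chi_i=1$ on $S$ and $\chi_i=-1$ elsewhere, and put
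$$F=\min_{\mu\ge0,\ \|\mu\|=1}\Big[\Big\|\sum_i\mu_i\chi_iy_i\Big\|-\sum_i\mu_i\chi_id_i\Big].$$
If $F>0$, then by homogeneity the same minimum over the probability simplex is positive. The minimax theorem then gives $v$ with $\|v\|\le1$ and $\chi_i(v^Ty_i-d_i)>0$ for all $i$.

By (F4),
$$\mathbb EF\ge\sqrt{n-2}-\Big(\sum_i\mathbb E(\chi_id_i-g_i)_+^2\Big)^{1/2}\ge\sqrt{n-2}-\sqrt{n/50}\ge0.8\sqrt n.$$
Here, the terms with $i\in S$ are bounded by $1+d_i^2$ and the others by $\psi(d_i)$. Since $F$ is 1-Lipschitz in $(y_i)$, (F2) gives $P(F\le0)\le e^{-0.32n}$.

The number of eligible sets $S$ is at most
$$e^{n/100}\prod_i\big(1+e^{-(1+d_i^2)}\big)\le e^{n/50}.$$
A union bound completes the proof. □

**Theorem 5.1.** There is an absolute constant $K_0$ with the following property. Assume (2), fix $K\ge K_0$, and let $h=\lceil KN/n\rceil$. W.h.p. over $\mathscr X$ and $u_1,\dots,u_h$, simultaneously for all disjoint nonempty $\mathscr A,\mathscr B\subseteq\mathscr X$, problem (7) has optimal value zero. Every optimal solution is then an $h$-polyhedral separation.

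**Proof.** Let $V_j$ be the region where $u_j^Tx$ is maximal among the $h$ directions. We show that every subset of every $\mathscr X\cap V_j$ is a cut. This suffices: separate $\mathscr B\cap V_j$ from the rest of $\mathscr X$ by the $j$th hyperplane, and rescale to obtain zero in (7).

W.h.p., $|u_i^Tu_j|\le\tau$ for $i\ne j$. Fix such directions and an index $j$. In this proof, define $t$ by $\bar\Phi(t)=1/h$, so that $t^2=(2+o(1))\ell$. Put
$$d(x)=t(t-u_j^Tx).$$
For a standard Gaussian $x$, we have $P(d<a)=\bar\Phi(t-a/t)$. By (F1),
$$
hP(d<a)\le e^{a}\ \ (a\le0),\qquad hP(d<a)\le e^{2a}\ \ (a\ge0),\qquad hP(d<a)\ge e^{a/2}\ \ (0\le a\le t^2). \tag{8}
$$
We claim that
$$\mathbb E\,\psi(d)\le C/h,\qquad \mathbb E\big[(1+d^2)\mathbf 1[x\in V_j]\big]\le C/h. \tag{9}$$

The first bound follows from (8) by summing over unit intervals. It also covers the part $d<0$ of the second bound.

Let $a_0=\lceil4\ln\ell\rceil$, and let $a$ be an integer with $0\le a<a_0$. If $x\in V_j$ and $a\le d<a+1$, then
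$$u_j^Tx>t-(a+1)/t,\qquad u_i^Tx\le t-a/t\quad\forall i\ne j.$$
Since $e^{2a_0}\le\ell^{11}$, Proposition 2.2 applies. With (8), it bounds the probability of this event by
$$2h^{-1}e^{2a+2}\exp(-e^{a/2}/2).$$
These terms, multiplied by $1+(a+1)^2$, sum to at most $C/h$.

If $x\in V_j$ and $d\ge a_0$, then $u_i^Tx\le t-a_0/t$ for all $i$. By Proposition 2.2 and (8), this has probability at most $2e^{-\ell^2}$. Since $\mathbb E(1+d^2)^2=O(\ell^4)$, the Cauchy–Schwarz inequality bounds its contribution by $o(1/h)$. This proves (9).

W.h.p., $|u_j^Tx_i|\le3\sqrt{\ln N}$ for all $i$ and $j$, and then $|d(x_i)|\le10\ln N$. Truncate the summands below at this level and apply Chernoff's bound. By (9), their sums have mean at most $Cn/K$. For $K_0$ large enough, w.h.p. for every $j$,
$$\sum_i\psi(d(x_i))\le\frac n{100},\qquad\sum_{x_i\in V_j}\big(1+d(x_i)^2\big)\le\frac n{100}. \tag{10}$$

Let $y_i$ be the projection of $x_i$ onto $u_j^\perp$. These vectors are standard Gaussian in $u_j^\perp$ and independent of the numbers $d(x_i)$. Apply Proposition 5.1 conditionally on those numbers, and take a union bound over $j$. The cell $V_j$ does depend on the $y_i$, but this is harmless, because Proposition 5.1 covers all eligible sets at once.

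By (10), every subset $S$ of $\mathscr X\cap V_j$ is eligible. The corresponding $v\in u_j^\perp$ satisfies
$$(tu_j+v)^Tx_i-t^2=v^Ty_i-d(x_i),$$
which is positive on $S$ and negative on the rest of $\mathscr X$. Thus, $S$ is a cut. □

**Remark 5.1.** The order $N/n$ is optimal for any method that divides the sample into $h$ cells without seeing the labels and gives one hyperplane to each cell. By Cover's bound (Ref. 4), a cell with $N_j$ points has at most
$$\sum_{i\le n+1}\binom{N_j}{i}\le4^{n+1}(5/4)^{N_j}$$
linearly separable dichotomies. If $h(n+1)\le N/4$, such a method therefore separates at most $1.77^N$ of the $2^N$ dichotomies.

**Remark 5.2.** Separating polyhedra can be pulled back through affine maps. Theorems 4.1 and 5.1 therefore apply to any sample that has a standard Gaussian affine image, with $n$ the dimension of that image and Algorithm 5.1 run on the image. An example is the model of two Gaussian classes with a common nonsingular covariance. There, one projects out the difference of the means and loses one dimension.

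## 6. Conclusions

For Gaussian samples in the range (2), we have found the asymptotic number of hyperplanes at which the error function of Ref. 2 can reach zero on random labels. No labelling with the same class proportions is asymptotically harder. With $O(N/n)$ hyperplanes, one linear program from a random start reaches a global minimum for every labelling.

The results are asymptotic, and the convergence is slow, so the formulas should not be read as numerical estimates for small datasets. Theorem 5.1 concerns the full subproblem and does not analyze the box constraints or the stepsize rule of the original algorithm. We do not know whether any polynomial-time method separates random dichotomies with $o(N/n)$ hyperplanes, or whether the same capacity holds for non-Gaussian data.
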